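# Optimal Dimension Thresholds for 1-Center in Various Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

The discrete 1-center problem asks which of $n$ given points has the smallest distance to its farthest input point. Abboud, Bateni, Cohen-Addad, Karthik, and Seddighin showed that, under the Hitting Set Conjecture (HSC), it needs $n^{2-o(1)}$ time in the $\ell_p$, Ulam, and edit metrics once the dimension $d$ exceeds roughly $\log n$. Under the same conjecture, we determine the dimension at which this hardness begins.

- **Small $d$.** The lower bound holds for $d=\omega(1)$ in every $\ell_p$-metric with $1<p<\infty$, and for $d=\omega(\log n/\log\log n)$ in the Ulam metric and the edit metric over large alphabets. In these dimensions it also holds for $(1+\delta)$-approximation whenever $\delta=o(1)$ and $d\log(1/\delta)=\omega(\log n)$. A matching algorithm for strings runs in time $n\cdot(2/\delta)^{O(d)}$.
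- **Large $d$.** For $d=n^{\Theta(1)}$, HSC alone implies that the Ulam 1-center needs time $(n^2d)^{1-o(1)}$, which is tight.

These lower bounds apply to algorithms that output a single center. This resolves two open problems of Abboud et al., whose bounds for low Euclidean dimension and for approximation applied only to algorithms that list all solutions.

## 1 Introduction

A common way to summarize a data set is to pick one of its members as a representative. In the *discrete 1-center* problem the data is a set $P$ of $n$ points in a metric space, and a representative is judged by its distance to the farthest point of $P$. The points may be vectors, rankings, or strings, and we write $d$ for their dimension or length. Comparing all pairs solves the problem with $O(n^2)$ distance computations.

Abboud, Bateni, Cohen-Addad, Karthik, and Seddighin [ABC+23] gave evidence that the exponent 2 cannot be lowered. Assuming HSC, they ruled out time $n^{2-\varepsilon}$ for $d=O_\varepsilon(\log n)$ in the $\ell_p$ and Ulam metrics, and for $d=O_\varepsilon(\log n\log\log n)$ in the edit metric. All of these hard instances come from the Hamming cube, so they cannot exist below dimension $\log n$. The target spaces have more room than the cube. For example, there are already $n$ permutations of length about $\log n/\log\log n$. This leads to the following question.

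> *At which dimension, and at which accuracy, does 1-center start to require quadratic time?*

### 1.1 Our Results

Our main result lowers the dimension in the theorem of [ABC+23] and extends that theorem to approximation algorithms.

**Theorem 1.1** (see Theorem 3.1 for the formal statement). *Assuming HSC, the discrete 1-center problem requires time $n^{2-o(1)}$*

1. *in the $\ell_p$-metric, for any fixed $1<p<\infty$, when $d=\omega(1)$;*
2. *in the Ulam metric, and in the edit metric over $d$ symbols, when $d=\omega(\log n/\log\log n)$;*
3. *in the $\ell_0$, $\ell_1$, and binary edit metrics, when $d=\omega(\log n)$.*

*In each case the bound holds even for finding one $(1+\delta)$-approximate center, provided that $\delta=o(1)$ and $d\log(1/\delta)=\omega(\log n)$.*

In the first two cases, hardness of finding a center was previously known only for $d=\omega(\log n)$, even for exact algorithms. In the third case only the approximation is new.

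Abboud et al. also proved lower bounds in Euclidean dimension $2^{O(\log^* n)}$ and for $(1+\delta)$-approximation. Both apply only to algorithms that list *all* good centers, and removing this restriction was posed as an open problem. Theorem 1.1 removes it from both, and also covers the decision version (Remark 3.6).

In a normed space, a standard net argument gives a $(1+\delta)$-approximation in time $n\cdot(2/\delta)^{O(d)}$. It is not clear that strings should behave in the same way, since a permutation carries $\Theta(d\log d)$ bits. We show that they do.

**Theorem 1.2.** *For every $\delta\in(0,1]$, a $(1+\delta)$-approximate 1-center of $n$ strings of length $d$ in the edit or Ulam metric can be found deterministically in time $n\cdot(2/\delta)^{O(d)}$, over any alphabet. An exact 1-center can be found in time $n\cdot d^{O(d)}$.*

So in all of these metrics the problem takes time $n^{1+o(1)}$ when $d\log(2/\delta)=o(\log n)$, and the trade-off in Theorem 1.1 is tight. The dimension thresholds are tight as well:

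- In case 1, for rational $p$, every constant dimension admits a truly subquadratic algorithm by semialgebraic range searching [AMS13].
- In case 2, the exact algorithm of Theorem 1.2 is almost linear for $d=o(\log n/\log\log n)$.
- In case 3, time $n\cdot 2^{O(d)}$ suffices. This is trivial for binary strings, and is shown in [ABC+23] for $\ell_1$ and in [AFG+23] for $\ell_0$.

Finally, we show that HSC also gives the right dependence on $d$ for long permutations.

**Theorem 1.3** (see Theorem 3.15). *Assuming HSC, the discrete 1-center problem in the Ulam metric requires time $(n^2d)^{1-o(1)}$ when $d$ is any fixed positive power of $n$.*

This matches the $\tilde O(n^2d)$ time of the all-pairs algorithm. The same lower bound follows for the edit metric over large alphabets. We do not obtain from HSC the quartic bound that [ABC+23] proved for the edit metric under a different hypothesis.

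### 1.2 Related Work

**Centers of strings.** Bhattacharya et al. [BDG+25] embedded the Hamming cube isometrically into the binary edit metric at constant rate. This improved the length in the edit lower bound of [ABC+23] to $O_\varepsilon(\log n)$.

Fischer, Goldenberg, Habib, and Karthik [FGHK25] proved the bound of Theorem 1.3 from a quantified version of SETH, through an $\exists\forall\exists\exists$ variant of Orthogonal Vectors. The Exponential Time Hypothesis has since been refuted ([Ope26]; see also [Fis26]). This also refutes that quantified version, since its last block of variables is existential. Their reduction remains valid as a reduction from the four-quantifier problem. Ours needs only HSC, which to our knowledge remains open.

**Low-dimensional geometry.** Williams [Wil18] and Chen [Che20] proved quadratic lower bounds for the Euclidean furthest pair problem in dimensions $\mathrm{poly}(\log\log n)$ and $2^{O(\log^* n)}$. Saha, Xu, and Ye [SXY26] recently reached every superconstant dimension. Their encoding lemma is the number-theoretic input to case 1 of Theorem 1.1. Our additions there are the passage to 1-center, to all $p\in(1,\infty)$, and to the full trade-off with $\delta$.

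**Approximation.** Our gap comes from the distributed PCP framework [ARW17], in the form given by Rubinstein [Rub18]. The algorithm of Theorem 1.2 follows the semi-ladder method of Fabiański et al. [FPST19]. Its metric form is the scatter dimension of Abbasi et al. [ABB+23]; see [KLN+26] for the connection to furthest neighbors. Our contribution to it is a bound on the length of semi-ladders of strings.

### 1.3 Organization of the Paper

Section 2 fixes definitions. Section 3 proves the lower bounds (Theorems 1.1 and 1.3), and Section 4 gives the algorithm (Theorem 1.2).

## 2 Preliminaries

Logarithms are in base 2.

**Definition 2.1** (Discrete 1-center). Let $P$ be a finite subset of a metric space $(X,\Delta)$. The *cost* of $x\in P$ is $\max_{y\in P}\Delta(x,y)$. A *1-center* is a point of $P$ of minimum cost. A *$(1+\delta)$-approximate 1-center* is a point of $P$ whose cost is at most $1+\delta$ times the minimum.

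A vector $a\in\{0,1\}^m$ *hits* a set $\mathcal B\subseteq\{0,1\}^m$ if $\langle a,b\rangle>0$ for all $b\in\mathcal B$.

**Definition 2.2** (HSC [AVW16]). For every $\varepsilon>0$ there is $c_0>1$ such that the following problem has no $O(N^{2-\varepsilon})$-time algorithm: given sets $\mathcal A,\mathcal B\subseteq\{0,1\}^{\lceil c_0\log N\rceil}$ of size $N$, decide whether some $a\in\mathcal A$ hits $\mathcal B$.

Our lower bounds hold for randomized algorithms if HSC is assumed for them.

**String distances.** An *alignment* of strings $x,y$ is a sequence of position pairs $(i,j)$ with $x[i]=y[j]$ that increases strictly in both coordinates. The maximum number of pairs is $\mathsf{LCS}(x,y)$. An alignment with $t$ pairs leaves $t+1$ possibly empty *gaps* of unmatched symbols in each string.

The *edit cost* of an alignment is the sum, over corresponding gaps, of the length of the longer one. The minimum edit cost is the edit distance $\mathsf{ed}(x,y)$. When $|x|=|y|$, the *move cost* is $|x|-t$, and its minimum is $\mathsf{mv}(x,y)=|x|-\mathsf{LCS}(x,y)$.

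The Ulam distance of two permutations is defined as $\mathsf{ed}$ in [ABC+23] and as $\mathsf{mv}$ in [FGHK25]. Our results hold under both conventions, and for strings $\Delta$ denotes either one. We use three standard facts.

- **(S1)** Either cost is at least the number of unmatched symbols of $x$.
- **(S2)** Removing one pair from an alignment raises either cost by at most 1.
- **(S3)** Adding a common prefix or suffix to two strings does not change their distance.

## 3 Lower Bounds for 1-center

We begin with the formal version of Theorem 1.1. A *dimension function* is a function $d(n)=n^{o(1)}$ that is computable in time $n^{o(1)}$.

**Theorem 3.1** (Subquadratic Hardness of 1-center). *Fix one of the following settings.*

| | Points | Metric | $d_0(n)$ |
|---|---|---|---|
| 1 | $\mathbb Z^d$ | $\ell_p$, for a fixed $1<p<\infty$ | $1$ |
| 2 | permutations of $[d]$ | $\mathsf{mv}$ or $\mathsf{ed}$ | $\log n/\log\log n$ |
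| 3 | $\{0,1\}^d$ | $\ell_0$, $\ell_1$, or $\mathsf{ed}$ | $\log n$ |

*Assuming HSC, for every $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. For every dimension function $d=d(n)\ge C\,d_0(n)$, no $O(n^{2-\varepsilon})$-time algorithm finds a $(1+\delta)$-approximate 1-center of $n$ points, where*
$$\delta=2^{-C}\,n^{-C/d}.$$
*In setting 1 this holds even if all coordinates have absolute value at most $1/\delta$.*

As in [ABC+23], the vectors of $\mathcal A$ become *facilities*, those of $\mathcal B$ become *clients*, and one extra point forces the center to be a facility.

Gap amplification and dimension reduction both certify $\langle a,b\rangle=0$ with a short piece of advice. In [ABC+23] each value of the advice gives a separate instance, which is why all solutions have to be listed. We attach the advice to one side, as is done for closest pair in [ARW17, Rub18], and we choose the client side. The condition "some $a$ hits $\mathcal B$" then reads "there is $a$ such that for all pairs ($b$, advice) the certificate fails", and this is a single 1-center instance.

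Section 3.1 makes this precise. Section 3.2 treats strings, using a construction in which each symbol of a permutation tests $\Theta(\log d)$ bits for intersection. Section 3.3 treats $\ell_p$-metrics, and Section 3.4 treats long permutations.

### 3.1 From Hitting Set to Gadgets

**Definition 3.2** (Gadget). An *$(m,\gamma)$-gadget with gap $\delta$* in a metric space $(X,\Delta)$ consists of a nonempty *advice set* $W$, an injective map $F:\{0,1\}^m\to X$, a map $G:\{0,1\}^m\times W\to X$, a point $s\in X$, and a number $r>0$. For all $a,a',b\in\{0,1\}^m$ we require:

- **(G1)** If $\langle a,b\rangle\ge\gamma m$, then $\Delta(F(a),G(b,w))\le r$ for all $w\in W$.
- **(G2)** If $\langle a,b\rangle=0$, then $\Delta(F(a),G(b,w))>(1+\delta)r$ for some $w\in W$.
- **(G3)** $\Delta(F(a),F(a'))\le r$, $\ \Delta(F(a),s)\le r$, and $\Delta(G(b,w),s)>(1+\delta)r$ for all $w\in W$.

The gap between $0$ and $\gamma m$ is created with algebraic geometry codes.

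**Theorem 3.3** ([GS96, SAK+01]; see [Rub18]). *There is a constant $\lambda$ such that for every sufficiently large prime $q$ and all large $k$ there are linear codes $\mathcal C,\mathcal C'\subseteq\mathbb F_{q^2}^L$, with $k\le L\le\lambda k$, that have the following properties.*

- *Every word of $\mathbb F_{q^2}^k$ is a prefix of a codeword of $\mathcal C$.*
- *The coordinatewise product of any two codewords of $\mathcal C$ lies in $\mathcal C'$.*
- *$\mathcal C'$ has relative distance at least $1/10$.*
- *For fixed $q$, generator matrices of both codes can be computed in time $\mathrm{poly}(k)$.*

The next lemma restates Rubinstein's protocol so that the image of $a$ does not depend on the advice.

**Lemma 3.4.** *For every $\eta>0$ there are $c_1\ge1$ and $\gamma_1\in(0,1)$ such that the following holds for all large $m$. There is a set $\Omega$ of size at most $2^{\eta m}$, and there are maps $a\mapsto\hat a$ and $b\mapsto\hat b_\omega$ (for $\omega\in\Omega$) from $\{0,1\}^m$ to $\{0,1\}^{m_1}$, where $m_1\le c_1m$, such that:*

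- *if $\langle a,b\rangle=0$, then $\langle\hat a,\hat b_\omega\rangle=0$ for some $\omega$;*
- *if $\langle a,b\rangle>0$, then $\langle\hat a,\hat b_\omega\rangle\ge\gamma_1m$ for all $\omega$.*

*The maps take time $\mathrm{poly}(m)$, and $\Omega$ can be listed in time $2^{\eta m}\mathrm{poly}(m)$.*

*Proof.* Take a large constant $T$ and a prime $q\in(T,2T]$, and apply Theorem 3.3 with $k=\lceil m/T\rceil$. Let $\Omega$ consist of the codewords of $\mathcal C'$ that begin with $k$ zeros. Then $|\Omega|\le(2T)^{2\lambda k}\le2^{\eta m}$ if $T$ is large enough.

Pad $a$ with zeros, cut it into $T$ words of length $k$, and extend these to codewords $A^1,\dots,A^T\in\mathcal C$. Define $B^1,\dots,B^T$ from $b$ in the same way. The word $\pi$ given by $\pi_j=\sum_iA^i_jB^i_j$ lies in $\mathcal C'$. Each of its first $k$ entries is a sum of $T<q$ products of bits. Hence $\pi\in\Omega$ if and only if $\langle a,b\rangle=0$.

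Let $\hat a$ and $\hat b_\omega$ be the indicator vectors of the following subsets of $[L]\times\mathbb F_{q^2}^T$:
$$\{(j,(A^1_j,\dots,A^T_j)):j\in[L]\}\qquad\text{and}\qquad\Big\{(j,z):\sum_iz_iB^i_j\ne\omega_j\Big\}.$$
Their length is $Lq^{2T}=O(m)$, and $\langle\hat a,\hat b_\omega\rangle$ is the Hamming distance between $\pi$ and $\omega$. This distance is $0$ if $\omega=\pi$, and at least $L/10\ge m/(10T)$ otherwise. ∎

**Lemma 3.5.** *Assume HSC and let $\varepsilon\in(0,1)$. There are constants $c\ge1$ and $\gamma,\eta\in(0,1)$ with the following property. Suppose that for all large $n$ a metric space $X_n$ contains an $(m,\gamma)$-gadget with $m=\lceil c\log n\rceil$, gap $\delta(n)$, and $|W|\le2^{\eta m}$. Suppose also that $W$ can be listed in time $2^{\eta m}n^{o(1)}$, and that $F$, $G$, and $s$ can be evaluated in time $n^{o(1)}$. Then no $O(n^{2-\varepsilon})$-time algorithm finds a $(1+\delta(n))$-approximate 1-center of $n$ points of $X_n$.*

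*Proof.* Let $c_0$ be the constant that HSC provides for $\varepsilon/2$. Let $(\mathcal A,\mathcal B)$ be an instance with $N$ large, and put $n=\lceil N^{1+\varepsilon/4}\rceil$. Apply Lemma 3.4 with parameter $\varepsilon/(32c_0)$, so that $|\Omega|\le N^{\varepsilon/16}$. Set
$$c=c_0c_1+2,\qquad\gamma=\frac{\gamma_1c_0}{2c},\qquad\eta=\frac{\varepsilon}{32c}.$$
Since $m\le2c\log N$, we have $|W|\le N^{\varepsilon/16}$, and $\langle a,b\rangle>0$ implies $\langle\hat a,\hat b_\omega\rangle\ge\gamma m$. Extend all vectors $\hat a$ and $\hat b_\omega$ to length $m$ with zeros. This adds at least $\log n$ *spare* coordinates.

Let $P$ contain the point $s$, the facilities $F(\hat a)$ for $a\in\mathcal A$, and the clients $G(\hat b_\omega,w)$ for $(b,\omega,w)\in\mathcal B\times\Omega\times W$. These are at most $1+N+N^{1+\varepsilon/8}\le n$ points. To reach exactly $n$, add further facilities by varying the spare coordinates of one vector $\hat a$. This changes no inner product with any $\hat b_\omega$, and it produces enough points because $F$ is injective. Each facility thus originates from some $a\in\mathcal A$.

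If $a$ hits $\mathcal B$, its facilities have cost at most $r$, by (G1) and (G3). If it does not, then $\langle\hat a,\hat b_\omega\rangle=0$ for some $b$ and $\omega$, and its facilities have cost greater than $(1+\delta)r$ by (G2). The clients and $s$ have cost greater than $(1+\delta)r$ by (G3).

So if some vector hits $\mathcal B$, every $(1+\delta)$-approximate center is a facility whose origin hits $\mathcal B$. We run the supposed algorithm on $P$ and test the origin of its output in time $\tilde O(N)$. The total time is $n^{1+o(1)}+O(n^{2-\varepsilon})=O(N^{2-\varepsilon/2})$, contradicting HSC. ∎

**Remark 3.6.** The optimal cost of $P$ is at most $r$ on yes-instances and greater than $(1+\delta)r$ on no-instances. In the gadgets below, $r$ is given by an explicit formula (take $p$ rational in setting 1). Hence the problem of deciding whether the optimal cost is at most a given threshold is equally hard.

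### 3.2 Subquadratic Lower Bounds when $d=\omega(\log n/\log\log n)$ in Ulam and Edit Metrics

We first record three operations on permutations. The first adds distances.

Given permutations $x_1,\dots,x_h$ of maximum length $L$, define $x_1\oplus\dots\oplus x_h$ as follows. Make the alphabets of the parts disjoint and concatenate the parts. Between every two consecutive parts, insert a fixed *separator* of $2L$ new symbols. The result has length at most $3hL$.

**Lemma 3.7.** *If $x_i$ and $y_i$ are permutations of the same set for each $i$, then $\Delta(\bigoplus_ix_i,\bigoplus_iy_i)=\sum_i\Delta(x_i,y_i)$.*

*Proof.* Concatenating optimal alignments and matching the separators proves "$\le$". For $\mathsf{mv}$, the reverse inequality follows by restricting a common subsequence to each part.

For $\mathsf{ed}$, take any alignment. In each separator that has a matched symbol, cut both strings at one such symbol. The cost is the sum of the costs of the resulting pieces. A piece containing only the part $i$ costs at least $\mathsf{ed}(x_i,y_i)$, by (S3). A piece containing $t\ge2$ parts contains $t-1$ entirely unmatched separators. By (S1) it costs at least $2L(t-1)\ge tL$, which is at least the sum of the distances of its parts. ∎

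The second operation lets us use *filler* symbols that occur in only one of the two strings. Call an alignment of $x$ and $y$ *dominated* if each gap in $y$ is no longer than the corresponding gap in $x$.

**Lemma 3.8.** *Let $\Sigma_0\subseteq\Sigma$ with $|\Sigma|=L$. Let $J$ list $\Sigma\setminus\Sigma_0$, and let $Z$ be a string of $2L$ distinct new symbols. There is a number $\tau_0$, depending only on $L$, $|J|$, and $\Delta$, such that for all permutations $x$ of $\Sigma$ and $y$ of $\Sigma_0$:*

- *$\Delta(xZ,\,yZJ)\ge\tau_0-\mathsf{LCS}(x,y)$;*
- *$\Delta(xZ,\,yZJ)\le\tau_0-t$ if $x$ and $y$ have a dominated alignment with $t$ pairs.*

*Proof.* A common subsequence that uses a symbol of $Z$ uses none of $J$, and one that avoids $Z$ has length at most $L$. Hence $\mathsf{mv}(xZ,yZJ)=L-\mathsf{LCS}(x,y)$, and we take $\tau_0=L$.

Next we show that $\mathsf{ed}(xZ,yZJ)=\mathsf{ed}(x,y)+|J|$. The inequality "$\le$" is clear. If an alignment matches a symbol of $Z$, cutting there and applying (S3) shows that it costs at least $\mathsf{ed}(x,y)+|J|$. If it matches none, it costs at least $2L\ge\mathsf{ed}(x,y)+|J|$.

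Finally, $\mathsf{ed}(x,y)\ge L-\mathsf{LCS}(x,y)$ by (S1), and a dominated alignment with $t$ pairs has edit cost exactly $L-t$. We take $\tau_0=L+|J|$. ∎

The third operation adds the extra point of [ABC+23].

**Lemma 3.9.** *There are injective maps $\varphi,\chi$ from permutations of $[L]$ to permutations of a common set of size $O(L)$, a permutation $s$ of that set, and a number $R\in[2L,4L]$, such that for all $x,x',y$,*
$$\Delta(\varphi x,\chi y)=2R+\Delta(x,y),\quad\Delta(\varphi x,\varphi x')\le2R,\quad\Delta(\varphi x,s)\le2R,\quad\Delta(\chi y,s)\ge3R.$$
*In particular, let $f,g$ map $\{0,1\}^m$ to permutations of $[L]$, with $f$ injective, and let $0<\theta\le\tau$. Suppose that $\Delta(f(a),g(b))$ equals $\tau$ when $\langle a,b\rangle=0$, and is at most $\tau-\theta$ when $\langle a,b\rangle\ge\gamma m$. Then $\varphi\circ f$, $\chi\circ g$, and $s$ form an $(m,\gamma)$-gadget with $|W|=1$ and gap $\theta/(20L)$.*

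*The same statements hold for binary strings under the Hamming distance.*

*Proof.* For $j\in\{0,2,3\}$, let $t_j$ be the $\oplus$-sum of $6L$ permutations of length two, of which the first $2jL$ are $21$ and the rest are $12$. By Lemma 3.7, $\Delta(t_i,t_j)=|i-j|R$, where $R=2L\cdot\Delta(12,21)$. Put
$$\varphi x=x\oplus t_2,\qquad\chi y=y\oplus t_0,\qquad s=\mathrm{id}\oplus t_3.$$
The four relations follow from Lemma 3.7, since permutations of $[L]$ are at distance at most $L\le R/2$.

For the gadget, take $r=2R+\tau-\theta$, which lies in $[2R,9L]$ because $\tau\le L$. With $\delta=\theta/(20L)$ we have $(1+\delta)r<2R+\tau<3R$. This gives (G1)–(G3).

For the Hamming distance, use plain concatenation, $t_j=1^{2jL}0^{6L-2jL}$, $R=2L$, and $0^L$ in place of $\mathrm{id}$. ∎

We come to the main construction. It evaluates an arbitrary relation on $K^2$ pairs of $(\log K)$-bit values while using only $O(K^2)$ symbols. The relation is stored once, as a grid of symbols, and all $K^2$ evaluations share this grid. Each evaluation is a single symbol whose column is chosen by one permutation and whose row is chosen by the other.

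**Lemma 3.10** (Table lookup). *For every $K\ge1$ and $H\subseteq[K]\times[K]$ there are a number $\tau$ and maps $f,g$ from $[K]^{K^2}$ to permutations of a common set of size $O(K^2)$, with $f$ injective, such that*
$$\Delta(f(u),g(v))\ \begin{cases}=\tau&\text{if }(u_t,v_t)\notin H\text{ for all }t,\\ \le\tau-1&\text{otherwise.}\end{cases}$$
*Both maps take time $\mathrm{poly}(K)$.*

*Proof.* Besides fillers, we use three kinds of symbols:

- *queries* $z_t$, for $t\in[K^2]$;
- *corners* $c_{i,j}$, for $0\le i\le5K$ and $0\le j\le2K$;
- *markers* $e_{i,j}$, one for each *cell* $(i,j)\in[5K]\times[2K]$.

**The first string.** Given $u$, assign $z_t$ to column $2K+u_t$. For each $i$, let $C_i$ list the corners $c_{i,j}$ and let $E_i$ list the markers $e_{i,j}$, both by increasing $j$. Let $T_i$ list the queries of column $i$ by increasing $t$. Define
$$x=C_0\ \square\ T_1\ \square\ E_1\ \square\ C_1\ \square\ T_2\ \square\ E_2\ \square\ C_2\ \cdots\ \square\ T_{5K}\ \square\ E_{5K}\ \square\ C_{5K},$$
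where each $\square$ is its own fixed run of $12K$ fillers. The string $x$ has length $O(K^2)$ and determines $u$.

**The second string.** Given $v$, partition the queries into $2K$ possibly empty *rows*. Each row has at most $K$ queries, and all queries $z_t$ in a row have the same value $v_t$. This is possible: if the value $\sigma$ occurs $n_\sigma$ times, then $\sum_\sigma\lceil n_\sigma/K\rceil\le2K$.

Call the cell $(i,j)$ *active* if row $j$ is nonempty and its value $\sigma$ satisfies $(i-2K,\sigma)\in H$. This depends only on $v$. Let $C^j=c_{0,j}c_{1,j}\cdots c_{5K,j}$. Let $R^j$ list first the markers of the inactive cells of row $j$, then the queries of row $j$ by decreasing $t$, and then the markers of the active cells of row $j$. Define
$$y=C^0\,R^1\,C^1\,R^2\,C^2\cdots R^{2K}\,C^{2K}.$$

Each query now has a column and a row, and so it lies in a cell. The cell of $z_t$ is active exactly when $(u_t,v_t)\in H$.

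**Upper bound on the LCS.** Give the corner $c_{i,j}$ the *site* $(2i,2j)$. Give the marker and the queries of the cell $(i,j)$ the site $(2i-1,2j-1)$. Apart from its fillers, $x$ is sorted by the first coordinate of the site, and $y$ is sorted by the second. Both coordinates are therefore nondecreasing along any common subsequence. Their sum is an even number in $[0,14K]$, so a common subsequence visits at most $7K+1$ sites.

The symbols of an inactive cell appear in opposite orders in $x$ and $y$, so such a cell contributes at most one symbol. A corner site holds only one symbol, and so does an active cell without queries. Hence $\mathsf{LCS}(x,y)\le7K+1$ if no query lies in an active cell.

**Dominated alignments.** For any offset $0\le o\le3K$, consider the sequence
$$c_{0,0},\dots,c_{o,0},\quad e_{o+1,1},\,c_{o+1,1},\ \dots,\ e_{o+2K,2K},\,c_{o+2K,2K},\quad c_{o+2K+1,2K},\dots,c_{5K,2K}.$$
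It runs along the bottom of the grid, then along a diagonal, and then along the top. It is a common subsequence of length $(o+1)+4K+(3K-o)=7K+1$.

Suppose that $z_t$ lies in an active cell $(i,j)$. Then $2K<i\le3K$ and $1\le j\le2K$, so we may take $o=i-j$. In both strings $z_t$ lies between $c_{i-1,j-1}$ and $e_{i,j}$. Inserting it gives a common subsequence of length $7K+2$.

All these alignments are dominated. They use the first and last symbols of $y$, so the two outer gaps of $y$ are empty. Every inner gap of $x$ contains a run of $12K$ fillers. Every inner gap of $y$ lies within two adjacent segments, whose total length is at most $(5K+1)+6K\le12K$.

Now apply Lemma 3.8, with $J$ listing the fillers. Set $f(u)=xZ$, $g(v)=yZJ$, and $\tau=\tau_0-(7K+1)$. ∎

*Proof of Theorem 3.1 in setting 2.* Let $c,\gamma,m$ be as in Lemma 3.5. For an integer $\kappa\ge1$ chosen below, put $K=2^\kappa$, $k=\kappa K^2$, and $h=\lceil m/k\rceil$. We will have $k\le m$, and so $h\le2m/k$. Identify $[K]$ with $\{0,1\}^\kappa$, and let $H$ consist of the pairs with positive inner product.

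Pad $a,b\in\{0,1\}^m$ with zeros and cut them into $h$ blocks $a^i,b^i$ of $k$ bits each. Read each block as an element of $[K]^{K^2}$. With $f,g,\tau$ from Lemma 3.10, map $a$ to $\bigoplus_if(a^i)$ and $b$ to $\bigoplus_ig(b^i)$.

By Lemma 3.7, the two images are at distance $h\tau$ if $\langle a,b\rangle=0$. If $\langle a,b\rangle\ge\gamma m$, then at least $\gamma m/k\ge\gamma h/2$ pairs of blocks intersect, and the distance is at most $h\tau-\gamma h/2$. Lemma 3.9 therefore gives an $(m,\gamma)$-gadget with gap $\Omega(\gamma/K^2)$. Its permutations have length $O(hK^2)$, which is at most $c_2m/\kappa$ for an absolute constant $c_2$.

Choose $\kappa=\lceil c_2m/d\rceil$ and pad the permutations to length $d$ with a common suffix. If $C$ is large, then $d\ge C\log n/\log\log n\ge4c_2m/\log m$. Hence $K^2\le4\sqrt m$, and $k\le m$ holds for large $n$, as required. The gap is
$$\Omega(\gamma\,4^{-\kappa})=2^{-O(1+(\log n)/d)},$$
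with constants that do not depend on $C$. Taking $C$ large enough and applying Lemma 3.5 completes the proof. ∎

For binary strings we use the following embedding.

**Theorem 3.11** ([BDG+25]). *For every $L$ there is an efficiently computable map $\{0,1\}^L\to\{0,1\}^{O(L)}$ such that the edit distance of any two images equals the Hamming distance of their preimages.*

*Proof of Theorem 3.1 in setting 3.* As in [ABC+23], let $f(a)=(a,\mathbf 1-a,\mathbf 0)$ and $g(b)=(b,\mathbf 0,\mathbf 1-b)$ in $\{0,1\}^{3m}$. Their Hamming distance is $2m-2\langle a,b\rangle$. Lemma 3.9 with $\theta=2\gamma m$ gives a gadget of length $O(m)$ and gap $\gamma/30$ for $\ell_0$ and $\ell_1$. Theorem 3.11 carries it to the edit metric. Pad with zeros to length $d$ and apply Lemma 3.5. ∎

### 3.3 Subquadratic Lower Bounds when $d=\omega(1)$ in $\ell_p$-metrics

We need the following result of Saha, Xu, and Ye.

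**Theorem 3.12** ([SXY26, Lemma 3.1]). *There are absolute constants $K_0,L_0,w_0$ such that for all integers $b\ge1$ and $L\ge L_0$ there are maps $\alpha,\beta:\{0,1\}^b\to\mathbb Z_{\ge0}^{w_0}$ and a set $V\subseteq\mathbb Z_{\ge0}$ with the following property. For all $x=(x_1,\dots,x_L)$ and $y=(y_1,\dots,y_L)$ in $(\{0,1\}^b)^L$,*
$$\langle x,y\rangle=0\iff\sum_{i=1}^L\langle\alpha(x_i),\beta(y_i)\rangle\in V.\tag{1}$$
*All entries of $\alpha$ and $\beta$, all elements of $V$, and all sums in (1) are at most $\lceil L^{K_0b\sqrt L}\rceil$.*

This statement asserts existence only. For completeness we derive the efficient form that we need, using the Chinese remainder recursion of Chen [Che20].

**Lemma 3.13.** *For every $\eta>0$ there are $\ell$ and $k_0$ such that for all $k\ge k_0$ there are maps $\alpha,\beta:\{0,1\}^k\to\mathbb Z_{\ge0}^\ell$ and a set $V\subseteq\mathbb Z_{\ge0}$ with*
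$$\langle x,y\rangle=0\iff\langle\alpha(x),\beta(y)\rangle\in V.$$
*All entries of $\alpha,\beta$ and all elements of $V$ are less than $2^{\eta k}$. Evaluating the maps and testing membership in $V$ take time $\mathrm{poly}(k)$.*

*Proof.* Fix $L\ge L_0$. A *$(b,\rho)$-scheme* is a triple $(\alpha,\beta,V)$ satisfying (1) in which all entries, elements of $V$, and sums are less than $2^{\rho b}$. By Theorem 3.12, $(b,\rho_0)$-schemes exist for all $b$, where $\rho_0=\lceil K_0\sqrt L\log L\rceil+2$.

Let $b'$ be large, let $b=\lceil\log b'\rceil$, and let $\rho\ge1$ be a fixed integer. We turn a $(b,\rho)$-scheme into a $(b',5\rho)$-scheme. Put $B=2^{\rho b}$ and $g=\lceil b'/b\rceil\le B$, and take $g$ distinct primes $q_1,\dots,q_g\in[B,B^2]$.

Pad $z\in\{0,1\}^{b'}$ with zeros and cut it into words $z^1,\dots,z^g$ of length $b$. Let $\alpha'(z)$ be the vector with entries in $[0,\prod_jq_j)$ that is congruent to $\alpha(z^j)$ modulo $q_j$ for every $j$. Define $\beta'$ in the same way. The new sums are less than $w_0LB^{4g}\le2^{5\rho b'}$.

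Modulo $q_j$, a new sum equals the old sum for the $j$-th words, and that old sum is less than $q_j$. So (1) holds with
$$V'=\{0\le v<2^{5\rho b'}:(v\bmod q_j)\in V\text{ for all }j\}.$$
Since $B=\mathrm{poly}(b')$, this step takes time $\mathrm{poly}(b')$, plus $O(g)$ calls to the old scheme.

Now let $b'=\lceil k/L\rceil$. Three such steps build a $(b',125\rho_0)$-scheme from a $(b_0,\rho_0)$-scheme with $b_0=\log\log\log k+O(1)$. We find the latter by trying all pairs of maps, with $V$ the set of sums attained by orthogonal pairs. This takes time $2^{O(b_02^{b_0})}=k^{o(1)}$.

Choose $L$ so that $250\rho_0/L\le\eta$. Then $125\rho_0b'\le\eta k$ for $k\ge L$. Finally, pad the input to $L$ blocks of $b'$ bits and concatenate the images of the blocks, so that $\ell=w_0L$. ∎

*Proof of Theorem 3.1 in setting 1.* Let $c,\gamma,\eta,m$ be as in Lemma 3.5, and let $\ell,k_0$ be given by Lemma 3.13 for $\eta/2$. Put $D=(\ell+1)^2+2$. We may assume $d\ge2D$. Set
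$$h=\min\{\lfloor d/(2D)\rfloor,\lfloor m/k_0\rfloor\},\qquad k=\lceil m/h\rceil.$$
Then $k\ge k_0$, $hk\le2m$, and $k=O(1+m/d)$. Take $\alpha,\beta,V$ for this $k$. The advice set is $W=V^h$, of size at most $2^{\eta kh/2}\le2^{\eta m}$.

**A Euclidean gap.** We use the tensoring step of Williams [Wil18] on each of $h$ blocks. For $x,y\in\{0,1\}^k$ and $t\in V$, let
$$u(x)=(\alpha(x),1)^{\otimes2},\qquad v(y,t)=(\beta(y),-t)^{\otimes2}.$$
Then $\langle u(x),v(y,t)\rangle=(\langle\alpha(x),\beta(y)\rangle-t)^2\ge0$. If $\langle x,y\rangle=0$, this value is $0$ for some $t\in V$. Otherwise it is at least 1 for all $t\in V$.

Both vectors have Euclidean norm at most $U=(\ell+1)4^k$. Let $S=\lceil8U/\gamma\rceil$, and define in $\mathbb Z^D$
$$f(x)=\Big(Su,\ \big\lfloor S\sqrt{U^2-\|u\|_2^2}\big\rfloor,\ 0\Big),\qquad g(y,t)=\Big(Sv,\ 0,\ \big\lfloor S\sqrt{U^2-\|v\|_2^2}\big\rfloor\Big).$$
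Their squared norms lie in $[S^2U^2-2SU,\ S^2U^2]$, and $4SU\le\gamma S^2/2$. Hence
$$\|f(x)-g(y,t)\|_2^2=2S^2U^2-2S^2\langle u,v\rangle-e\qquad\text{for some }e\in[0,\gamma S^2/2].$$

Pad $a,b\in\{0,1\}^m$ with zeros and cut them into $h$ blocks $a^i,b^i$ of length $k$. For $w\in W$, let $\bar f(a)$ and $\bar g(b,w)$ be the concatenations of the vectors $f(a^i)$ and $g(b^i,w_i)$, respectively. Write
$$Q=\|\bar f(a)-\bar g(b,w)\|_2^2,\qquad Q_0=hS^2(2U^2-\gamma).$$
If $\langle a,b\rangle\ge\gamma m$, then at least $\gamma h/2$ pairs of blocks intersect, so
$$Q\le Q_0\quad\text{for all }w.\tag{2}$$
If $\langle a,b\rangle=0$, then some advice makes $\langle u,v\rangle=0$ in every block, so
$$Q\ge Q_0+\gamma hS^2/2\ge Q_0+4h\quad\text{for some }w.\tag{3}$$

**Passing to $\ell_p$.** We move the facilities far away from the clients along the all-ones direction. At that range, the $p$-th power of the $\ell_p$-distance is governed by $Q$.

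Let $\mu=p(p-1)>0$. By Taylor's theorem there is a constant $K_p$ such that
$$|(1+t)^p+(1-t)^p-2-\mu t^2|\le K_pt^4\qquad\text{for }|t|\le1/2.$$
Let $Z=2SU$ and $M=c_pZ^2$, where $c_p$ is an even integer that is sufficiently large in terms of $p$ and $D$. In $\mathbb Z^{2Dh}$, define
$$F(a)=(M\mathbf 1+\bar f(a),\ M\mathbf 1-\bar f(a)),\qquad G(b,w)=(\bar g(b,w),\ -\bar g(b,w)),\qquad s=\tfrac32M\mathbf 1.$$
The map $\alpha$ is injective, because $\alpha(x)$ determines which vectors are orthogonal to $x$. Hence $F$ is injective.

The entries $z_i$ of $\bar f(a)-\bar g(b,w)$ satisfy $|z_i|\le Z\le M/2$. Therefore
$$\|F(a)-G(b,w)\|_p^p=\sum_{i=1}^{Dh}\big((M+z_i)^p+(M-z_i)^p\big)=M^p\Big(2Dh+\frac{\mu(Q+\xi)}{M^2}\Big),\tag{4}$$
where $|\xi|\le K_pDhZ^4/(\mu M^2)=K_pDh/(\mu c_p^2)\le h$. Define $r$ and $r_0$ by
$$r^p=M^p\Big(2Dh+\frac{\mu(Q_0+h)}{M^2}\Big),\qquad r_0^p=2DhM^p.$$
Since $0\le Q_0+h\le hZ^2$ and $c_p$ is large, we have $r_0^p\le r^p\le1.1\,r_0^p$.

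**Analysis.** Condition (G1) follows from (2) and (4). In the situation of (3),
$$\|F(a)-G(b,w)\|_p^p\ \ge\ r^p+2\mu hM^{p-2}\ \ge\ r^p\Big(1+\frac{\mu}{2DM^2}\Big).$$
So (G2) holds with a gap $\delta'=\Theta(M^{-2})$, and we may assume $\delta'\le0.1$.

All entries of $\bar f$ and $\bar g$ have absolute value at most $SU\le M/10$. Thus two facilities are at distance at most $0.2\,r_0$, and a facility is at distance at most $0.6\,r_0$ from $s$. A client is at distance at least $1.4\,r_0>(1+\delta')r$ from $s$. This proves (G3).

Pad all points with zeros to dimension $d\ge2Dh$. Each point is computed with integer arithmetic in time $\mathrm{poly}(m,d)$. Since $M=2^{O(k)}$, both $1/\delta'$ and the absolute values of the coordinates are at most $2^{O(1+(\log n)/d)}$. Taking $C$ large enough and applying Lemma 3.5 completes the proof. ∎

### 3.4 A Tight Lower Bound when $d=\mathrm{poly}(n)$ in Ulam Metric

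For long permutations we pack many vectors of $\mathcal B$ into one client. This requires a distance that records whether two sets intersect and does not depend on the size of the intersection. We use the familiar device of listing disjoint alphabets in opposite orders (see, e.g., [AB18]).

**Lemma 3.14.** *There are a number $\tau$ and $\mathrm{poly}(m)$-time maps $f,g$ from $\{0,1\}^m$ to permutations of a common set of size $O(m^2)$, with $f$ injective, such that $\Delta(f(a),g(b))$ equals $\tau$ if $\langle a,b\rangle>0$ and $\tau+1$ otherwise.*

*Proof.* Give each $i\in[m]$ its own copy of the symbols $1,2,3$. The string $x'$ lists, for $i=1,\dots,m$, the triple $123$ if $a_i=1$ and $213$ otherwise. The string $y$ lists, for $i=m,\dots,1$, the triple $123$ if $b_i=1$ and $132$ otherwise.

A common subsequence stays inside one triple, and every triple contains $13$ as a subsequence. Two corresponding triples are equal exactly when $a_i=b_i=1$. So $\mathsf{LCS}(x',y)$ is 3 if $\langle a,b\rangle>0$ and 2 otherwise.

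Form $x$ by inserting $3m$ new fillers before each symbol of $x'$ and at its end. Every alignment of $x$ and $y$ is then dominated, and Lemma 3.8 gives the claim. ∎

**Theorem 3.15** (Hardness of 1-center for Long Permutations). *Assume HSC, and fix $\varepsilon>0$ and a rational $\nu>0$. No $O((n^2d)^{1-\varepsilon})$-time algorithm finds a 1-center of $n$ permutations of length $d=\lceil n^\nu\rceil$, under either $\mathsf{mv}$ or $\mathsf{ed}$.*

*Proof.* Suppose such an algorithm exists. Let $(\mathcal A,\mathcal B)$ be a Hitting Set instance with any constant $c_0$ and with $N$ large. Append $\lceil\log N\rceil$ spare zero coordinates to all vectors, and let $m=O(\log N)$ be the new length.

Let $h=\lfloor d/(c_3m^2)\rfloor$ for a large absolute constant $c_3$, and choose the least $n$ with $\lfloor n/3\rfloor\cdot h\ge N$. Then $nd=\Theta(Nm^2)$, so $n=\Omega(N^{1/(1+\nu)})$ and $n\le N$.

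Split $\mathcal B$ into at most $n/3$ groups of exactly $h$ vectors, repeating vectors if necessary. Take $f,g,\tau$ from Lemma 3.14 and $\varphi,\chi,s,R$ from Lemma 3.9. A group $(b_1,\dots,b_h)$ gives a client, and a vector $a$ gives a facility, as follows:
$$\chi\big(g(b_1)\oplus\dots\oplus g(b_h)\big),\qquad\varphi\big(f(a)\oplus\dots\oplus f(a)\big).$$
These permutations have length $O(hm^2)\le d$, and we pad them and $s$ to length $d$ with a common suffix. The distance between this client and this facility is
$$2R+h\tau+|\{i:\langle a,b_i\rangle=0\}|<3R.$$

Split $\mathcal A$ into $O(N/n)$ batches of at most $n/3$ vectors. For each batch, form the instance consisting of its facilities, all clients, and $s$. Fill it to exactly $n$ points by varying the spare coordinates of one vector of the batch.

By Lemma 3.9, the clients and $s$ have cost at least $3R$. A facility has cost $2R+h\tau$ if its vector hits $\mathcal B$, and larger cost otherwise. So if the batch contains a vector that hits $\mathcal B$, every 1-center comes from such a vector. We test the returned vector in time $O(Nm)$.

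The total time is
$$\frac Nn\cdot\tilde O\big((n^2d)^{1-\varepsilon}+nd\big)=\tilde O\big(N^{2-\varepsilon}+N^{2-1/(1+\nu)}\big),$$
where we used $(N/n)\cdot n^2d=\tilde O(N^2)$ and $n^2d\ge N$. The exponent does not depend on $c_0$, which contradicts HSC. ∎

## 4 An $n\cdot(2/\delta)^{O(d)}$ Time $1+\delta$ Approximation Algorithm for 1-center in Edit and Ulam Metrics

Let $P$ consist of $n$ strings of length $d$. We assume only that two symbols can be compared in constant time. The algorithm tries each radius $r$ and keeps a list $Y$ of strings that have ruled out earlier candidates. A candidate is compared with all of $P$ only if it is within distance $r$ of every string in $Y$.

> **Algorithm 1.** For $r=0,1,\dots,d$, set $Y\leftarrow\emptyset$ and do the following for each $x\in P$.
> 1. If $\Delta(x,y)>r$ for some $y\in Y$, skip $x$.
> 2. Otherwise, find a string $y\in P$ farthest from $x$.
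> 3. If $\Delta(x,y)\le(1+\delta)r$, return $x$. Otherwise, add $y$ to $Y$.

The next lemma shows that $Y$ stays short.

**Lemma 4.1.** *Let $\delta\in(0,1]$ and $r\ge0$. Let $x_1,y_1,\dots,x_T,y_T$ be strings of length $d$ such that $\Delta(x_i,y_i)>(1+\delta)r$ for all $i$, and $\Delta(x_j,y_i)\le r$ for all $i<j$. Then $T\le(6/\delta)^{2d}$.*

*Proof.* We build a rooted tree. Each node holds a nonempty set $\Lambda\subseteq[T]$ and a set $S\subseteq[d]$ of positions on which all strings $x_j$ with $j\in\Lambda$ agree. The root holds $\Lambda=[T]$ and $S=\emptyset$.

At a node $(\Lambda,S)$, let $i=\min\Lambda$. For each $j\in\Lambda\setminus\{i\}$, fix an alignment of $x_j$ and $y_i$ of cost at most $r$. Call one of its pairs *new* if its position in $x_j$ is outside $S$. Let $I_j$ and $J_j$ be the sets of positions of the new pairs in $x_j$ and in $y_i$, respectively.

Removing the new pairs leaves an alignment of cost at most $r+|I_j|$, by (S2). Since $x_i$ and $x_j$ agree on $S$, what remains is also an alignment of $x_i$ and $y_i$, with the same cost. Therefore
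$$|I_j|>\delta r.\tag{5}$$

Group the indices $j\in\Lambda\setminus\{i\}$ by their label $(I_j,J_j)$. The group with label $(I,J)$ becomes a child, with position set $S\cup I$. Its strings agree on $I$, because each of them reads on $I$ what $y_i$ reads on $J$. Each index is the minimum at exactly one node, so the tree has exactly $T$ nodes.

We next bound the depth. At the root all pairs are new, so each child of the root has $|S|\ge d-r$ by (S1). By (5), each further level adds more than $\delta r$ positions to $S$. The depth is therefore at most $t=\lceil1/\delta\rceil$.

A node is determined by the labels $(I^1,J^1),(I^2,J^2),\dots$ on its path from the root. The sets $I^k$ are nonempty and disjoint, so $\sum_k|J^k|=\sum_k|I^k|\le d$. The path is thus encoded by the two sets $\bigcup_k\{k\}\times I^k$ and $\bigcup_k\{k\}\times J^k$. Each is a subset of $[t]\times[d]$ of size at most $d$, and the number of such subsets is
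$$\sum_{k\le d}\binom{td}{k}\le(et)^d.$$
Since $t\le2/\delta$, we obtain $T\le(et)^{2d}\le(6/\delta)^{2d}$. ∎

*Proof of Theorem 1.2.* Let $r^*\in\{0,\dots,d\}$ be the optimal cost. In round $r=r^*$, an optimal center is never skipped and passes the test in step 3. So the algorithm stops in some round $r\le r^*$, and it returns a string of cost at most $(1+\delta)r^*$.

Within one round, the pairs $(x,y)$ for which $y$ is added to $Y$ satisfy the hypothesis of Lemma 4.1. Hence $|Y|\le(6/\delta)^{2d}$, and step 2 is executed at most $(6/\delta)^{2d}+1$ times. A round therefore makes $O(n(6/\delta)^{2d})$ distance computations, each taking time $O(d^2)$. The $d+1$ rounds together take time $n\cdot(2/\delta)^{O(d)}$.

Costs are integers of value at most $d$, so taking $\delta=1/(d+1)$ yields an exact 1-center in time $n\cdot d^{O(d)}$. ∎

**Remark 4.2.** For comparison, here is the standard argument in a $d$-dimensional normed space. Let $R$ be the cost of an arbitrary point, so that the optimum is at least $R/2$. Greedily choose a maximal set $Y\subseteq P$ with pairwise distances greater than $\delta R/2$. Comparing volumes gives $|Y|\le(1+4/\delta)^d$. The point of $P$ that minimizes the maximum distance to $Y$ has cost at most the optimum plus $\delta R/2$. It is thus a $(1+\delta)$-approximate 1-center, and it is found with $O(n|Y|)$ distance computations.
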